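\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\newcommand{\sF}{\mathscr{F}}
\newcommand{\sR}{\mathscr{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\pf}{\noindent{\bf Proof.} }
\newcommand{\epf}{\hfill$\blacksquare$\par\medskip}

\title{Containment control with measurement noises: exact gain criteria and min-cut bounds on the speed of a leader formation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider containment of single-integrator followers on a fixed directed network with additive white measurement noises. For the stochastic approximation protocol with any nonnegative, locally square integrable gain, and for each configuration of stationary leaders, we give a necessary and sufficient condition for almost sure containment. It shows that containment can hold without convergence, and it extends to a leader formation translating along an unknown path. We then allow all distributed protocols designed with knowledge of the network, and ask how fast a known formation of inradius $r>0$ and diameter $D$ may move. If every link has a positive noise intensity $\sigma$, the critical speed for almost sure containment is $\nu^*/\log t$ with $r\kappa/1296\le\nu^*\le5r\kappa/6$. Here $\kappa$ is the minimum cut for the capacities $r^2/\sigma^2$ on links from leaders and $D^2/\sigma^2$ on links from followers. On a fixed network, we determine $\nu^*$ up to a factor tending to one as $r/D\to0$. On a directed chain, the stochastic approximation protocol loses a factor at least proportional to the length of the chain, whatever its gain.
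\end{abstract}

\section{Introduction}

Containment control is a basic task in the coordination of multi-agent systems. It arises, for example, when a few well-equipped vehicles escort a group of simpler ones. The followers must approach the convex hull of the leaders using only measurements of their neighbors.

For ideal measurements, Liu, Xie and Wang \cite{liu} characterized the directed networks that allow containment, and Shi, Hong and Johansson \cite{shi} estimated the distance to the hull of moving leaders. Measurement noises are commonly attenuated by a time-varying gain $a(t)$, as in the consensus protocols of \cite{huang,li}. Zheng, Li and Wang \cite{zheng} applied this stochastic approximation protocol to containment. Their main result concerns stationary leaders and assumes $\int_0^\infty a^2<\infty$. It states that containment holds, in mean square or almost surely, exactly when every follower can be reached from a leader and $\int_0^\infty a=\infty$. In mean square the assumption may be replaced by $a(t)\to0$. They also treated leaders whose velocities are constant vectors multiplied by $a(t)$. Noisy containment was studied further in \cite{wang} and, for polynomial leader trajectories, in \cite{cheng}.

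The assumptions on the gain have since been weakened for consensus. Zong, Li and Zhang \cite{zong18,zong19} gave convolution conditions for mean square weak consensus. They obtained almost sure weak consensus on digraphs with a spanning tree when $\int_0^\infty a=\infty$ and $a(t)\log\int_0^ta\to0$. For stable linear equations with additive noise, Appleby, Cheng and Rodkina \cite{acr} classified the solutions as convergent, bounded or unbounded through series of Gaussian tails. After a change of time, their test decides whether the followers converge to their equilibrium points. Containment asks for less than that, because a follower may keep moving inside the hull. The results above do not use this freedom.

This paper shows how much the freedom is worth, and it makes two contributions. The first is an exact criterion for the protocol of \cite{zheng}, for each leader configuration and without either of their assumptions on the gain (Theorems \ref{t-ms} and \ref{t-as}). Besides their two conditions, almost sure containment requires precisely that each follower's fluctuation radius be at most the depth of its equilibrium in the hull. Theorem \ref{t-move} extends the criterion to a translating formation with any locally integrable speed bound.

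The second contribution is a quantitative form of the graph condition that applies to all distributed protocols (Theorem \ref{t-cut}). Reachability says that a minimum cut is positive. For a known formation with nonempty interior and positive noise intensities, we show that the value of a minimum cut determines the admissible speed of the leaders, up to constants independent of the network, the shape and the dimension. The protocol that attains the lower bound lets the followers relay measurements by moving inside the hull. It needs a common clock and routes computed in advance.

Several ideas are borrowed. Flow decomposition, pipelined relaying and a cut-set converse were used by Ling and Scarlett \cite{ling} to send one message from a finite set through a network of discrete channels. In our problem the source moves forever, and the containment requirement itself limits the signals. Signalling through control actions goes back to Witsenhausen \cite{wits}, and sending lattice residues to a receiver with side information is standard \cite{zamir}. The triangular profile behind our constant $1/6$ is familiar from sup-norm estimation of Lipschitz functions \cite{kor,donoho}.

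Section \ref{s-pre} collects the tools. Sections \ref{s-stat} and \ref{s-dyn} treat stationary and dynamic leaders. Section \ref{s-ex} works out two examples, and Section \ref{s-con} concludes.

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb{B}$ for the closed unit ball of $\mathbb{R}^N$, $\mathbf{1}$ for the vector of ones, $\mathbf{e}_i$ for a coordinate vector and $Co$ for the convex hull. Also $z_+=\max\{z,0\}$ and $\ell(t)=\log(t+\mathrm{e})$. The letter $C$ denotes finite constants that do not depend on time.

\section{Preliminaries}\label{s-pre}

The network is a weighted digraph on $n$ agents without self-loops. It has an edge $e=(j,i)$, of weight $a_{ij}>0$, when $i$ measures $j$. The leaders $\sR$ are the agents without incoming edges, and the other agents form the set $\sF$ of followers. Both sets are nonempty. An edge $(j,i)$ is a \emph{leader edge} if $j\in\sR$ and a \emph{follower edge} otherwise. It \emph{enters} a set $S$ if $j\notin S$ and $i\in S$. Let $L=[l_{ij}]$ and $L_{\sR}$ be the blocks of the Laplacian with rows in $\sF$ and columns in $\sF$ and $\sR$, respectively.

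For $w\ge0$, the matrix $\mathrm{e}^{-wL}$ is the transition matrix of a Markov chain killed at the leaders. Hence it is nonnegative, its row sums are at most one, and $(\mathrm{e}^{-wL})_{ii}\ge \mathrm{e}^{-wl_{ii}}$.

\begin{lemma}[see \cite{liu,zheng}]\label{l-L}
If every follower can be reached from a leader, then $-L^{-1}L_{\sR}$ is nonnegative with unit row sums, and $\|\mathrm{e}^{-wL}\|\le C\mathrm{e}^{-\mu w}$ for some $\mu>0$ and all $w\ge0$.
\end{lemma}

\begin{lemma}[Borell--TIS inequality \cite{adler}]\label{l-borell}
Let $X$ be a continuous centered Gaussian process on a compact metric space, with variances at most $s^2$. Then $\PP(\max X>E\max X+z)\le \mathrm{e}^{-z^2/(2s^2)}$ for $z>0$.
\end{lemma}

\begin{lemma}[max-flow min-cut theorem \cite{ff}]\label{l-flow}
Give the edges capacities $c_e>0$, and suppose that the edges entering any nonempty $S\subset\sF$ have total capacity at least $\kappa>0$. Then each follower $i$ has a finite family $\mathscr{P}_i$ of simple paths from leaders to $i$, with weights $\phi_P>0$, such that
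\[
\sum_{P\in\mathscr{P}_i}\phi_P=\kappa,\qquad \sum_{P\in\mathscr{P}_i:\,e\in P}\phi_P\le c_e\quad\text{for every edge }e.
\]
\end{lemma}

The circumradius of a nonempty compact set is the radius of the smallest ball containing it. The next lemma keeps our constants independent of the dimension.

\begin{lemma}\label{l-geo}
Let a compact set in $\mathbb{R}^N$ have circumradius at least $R>0$. Then it carries a finitely supported probability measure $\pi$ such that, for all $z\in\mathbb{R}^N$ and $w\ge0$,
\[
\int\min\{(\|z-y\|-w)_+,\,2R\}^2\,\pi(dy)\ge(R-w)_+^2 .
\]
\end{lemma}
\pf Let the smallest ball have center $0$ and radius $R'\ge R$. Its center lies in the convex hull of the points of the set on its boundary, since otherwise a small shift would allow a smaller ball. Choose $\pi$ on these points with mean $0$, and put $\varrho=\max\{R',\|z\|\}$. For $\|y\|=R'$, projecting $z-y$ on the direction of the longer of $y$ and $z$ gives
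\[
\|z-y\|\ge\varrho\,(1-z^Ty/\varrho^2)\ge R\,(1-z^Ty/\varrho^2)=:m(y).
\]
The function $m$ takes values in $[0,2R]$ and has $\pi$-mean $R$. The integrand is at least $(m(y)-w)_+^2$, so Jensen's inequality finishes the proof. \epf

\begin{definition}\label{d-con}
Fix the trajectories of the leaders and let $K(t)=Co\{x_j(t):j\in\sR\}$. Containment holds in mean square (almost surely) if $\dist(x_i(t),K(t))\to0$ in mean square (almost surely) for every $i\in\sF$ and all initial positions of the followers.
\end{definition}

\section{Containment control with multiple stationary leaders}\label{s-stat}

The leaders rest at points $p_j\in\mathbb{R}^N$, whose hull $K$ has diameter $D$. The followers use the protocol of \cite{zheng},
\begin{equation}\label{sa}
\dot x_i(t)=a(t)\sum_{j}a_{ij}\big(y_{ji}(t)-x_i(t)\big),\qquad y_{ji}=x_j+\sigma_{ji}\dot W_{ji},\qquad i\in\sF,
\end{equation}
where the $W_{ji}$ are independent standard Brownian motions in $\mathbb{R}^N$. The gain $a\ge0$ is any deterministic, locally square integrable function. Put $\omega_i^2=\sum_ja_{ij}^2\sigma_{ji}^2$ and $\Omega=\diag(\omega_i)$. We exclude only the noise-free case $\Omega=0$. The two conditions of \cite{zheng} are:

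\medskip
\noindent(A1) Every follower can be reached from some leader by a directed path.\\
(A2) $A(t):=\int_0^ta(s)\,ds\to\infty$.
\medskip

Let $\Phi(t,s)=\mathrm{e}^{-(A(t)-A(s))L}$. Arrange the followers' positions as the rows of a matrix. Their random part is
\[
\xi(t)=\int_0^ta(s)\Phi(t,s)\Omega\,dW(s),
\]
where the entries of $W$ are independent standard Brownian motions. The row $\xi_i(t)$ is a centered Gaussian vector whose $N$ coordinates are independent with variance
\[
s_i^2(t)=\int_0^ta^2(s)\,\|\mathbf{e}_i^T\Phi(t,s)\Omega\|^2\,ds .
\]
Under (A2), let $t_k$ be the first time at which $A=k$, and set
\[
I_k=[t_k,t_{k+1}],\qquad q_k=\int_{I_k}a^2(s)\,ds>0,\qquad \bar s_{ik}=\max_{t\in I_k}s_i(t).
\]
If (A1) also holds, Section \ref{s-pre} gives
\begin{equation}\label{var}
\mathrm{e}^{-2l_{ii}}\omega_i^2q_k\le s_i^2(t_{k+1})\le\bar s_{ik}^2\le C\sum_{l=0}^k\mathrm{e}^{-2\mu l}q_{k-l}.
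\end{equation}
Thus $q_k\to0$ if and only if $s_i(t)\to0$ for all $i$. The \emph{fluctuation radius} of follower $i$ is
\[
\rho_i=\inf\Big\{\rho>0:\ \sum_k\exp\Big(-\frac{\rho^2}{2\bar s_{ik}^2}\Big)<\infty\Big\}\in[0,\infty].
\]
Here and below, a term with zero variance is read as zero.

Under (A1), the equilibrium $x_i^*=\sum_{j\in\sR}(-L^{-1}L_{\sR})_{ij}p_j$ belongs to $K$. Its \emph{depth} is
\[
d_i=\min_{\|u\|=1}\max_{y\in K}u^T(y-x_i^*),
\]
the largest $d\ge0$ with $x_i^*+d\mathbb{B}\subset K$. If the unit vector $u_i$ attains the minimum, then for all $z\in\mathbb{R}^N$,
\begin{equation}\label{dist}
\max\{u_i^Tz-d_i,\ \|z\|-D\}\le\dist(x_i^*+z,K)\le(\|z\|-d_i)_+ .
\end{equation}
Under (A1)--(A2), variation of constants gives
\begin{equation}\label{err}
x_i(t)-x_i^*=\xi_i(t)+o(1),
\end{equation}
with a deterministic remainder. The next two lemmas are stated so that they also serve for moving leaders.

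\begin{lemma}\label{l-nec}
Let the leaders follow continuous deterministic paths whose hull $K(t)$ has diameter at most $D$. Suppose that, under \eqref{sa}, $\dist(x_i(t),K(t))\to0$ in probability for every $i\in\sF$ and all initial positions of the followers. Then (A1) and (A2) hold and $q_k\to0$.
\end{lemma}
\pf Shifting all initial follower positions by $z$ shifts $x_i(t)$ by $(\Phi(t,0)\mathbf{1})_iz$. Hence $\limsup_t(\Phi(t,0)\mathbf{1})_i\|z\|\le D$ for every $z$, and so $\Phi(t,0)\mathbf{1}\to0$. The $i$th entry equals one if no leader reaches $i$, and it is always at least $\mathrm{e}^{-l_{ii}A(t)}$. This proves (A1) and (A2).

A coordinate of $x_i(t)$ is Gaussian with variance $s_i^2(t)$, and it lies in a deterministic interval of length $D+2$ with probability tending to one. This forces $s_i(t)\to0$, and \eqref{var} gives $q_k\to0$. \epf

For a function $g$, let $\mathrm{T}_i[g]$ denote the condition
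\[
\sum_k\max_{t\in I_k}\exp\Big(-\frac{(g(t)+\varepsilon)^2}{2s_i^2(t)}\Big)<\infty\qquad\text{for every }\varepsilon>0 .
\]
For a constant $g\ge0$, it says that $\rho_i\le g$.

\begin{lemma}\label{l-test}
Assume (A1), (A2) and $q_k\to0$. Let $g$ be bounded and continuous, with $\liminf_{t\to\infty}g(t)\ge0$.

(i) If $\mathrm{T}_i[g]$ holds, then $\limsup_t(\|\xi_i(t)\|-g(t))\le0$ almost surely.

(ii) Suppose that $\limsup_t\|\xi_j(t)\|\le C$ almost surely for all $j\in\sF$, with $C$ deterministic. If, for some unit vector $u$, the event $\limsup_t(u^T\xi_i(t)-g(t))\le0$ has positive probability, then $\mathrm{T}_i[g]$ holds.
\end{lemma}
\pf Fix $\varepsilon>0$. We consider only indices $k$ so large that $g+\varepsilon\ge\varepsilon/2$ on $I_k$.

(i) For $t\in I_k$,
\[
\xi(t)=\Phi(t,t_k)\Big[\xi(t_k)+\int_{t_k}^ta(s)\Phi(s,t_k)^{-1}\Omega\,dW(s)\Big].
\]
The matrices $\Phi(s,t_k)^{\pm1}$, $s\in I_k$, are bounded uniformly in $k$. By Doob's inequality,
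\[
E\max_{I_k}\|\xi_i\|^2\le C\Big(\sum_js_j^2(t_k)+q_k\Big)\to0 .
\]
Apply Lemma \ref{l-borell} to $u^T\xi_i(t)/(g(t)+\varepsilon)$, indexed by $t\in I_k$ and $\|u\|=1$. Its expected maximum $m_k$ tends to zero. The probability that its maximum exceeds $1+m_k$ is at most the $k$th term of $\mathrm{T}_i[g]$. The Borel--Cantelli lemma gives $\limsup_t\|\xi_i\|/(g+\varepsilon)\le1$ almost surely. Since $g$ is bounded and $\varepsilon$ is arbitrary, (i) follows.

(ii) The matrices $\xi(t_{k+1})-\mathrm{e}^{-L}\xi(t_k)$ are independent and, almost surely, eventually bounded by a deterministic constant. For $j$ with $\omega_j>0$, the entries of row $j$ have variance at least $\mathrm{e}^{-2l_{jj}}\omega_j^2q_k$. The standard normal tail at $z\ge0$ is at least a constant times $\mathrm{e}^{-z^2}$. The second Borel--Cantelli lemma therefore yields a $c>0$ with
\begin{equation}\label{crude}
\sum_k\mathrm{e}^{-c/q_k}<\infty .
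\end{equation}

Let $t_k'$ maximize $s_i/(g+\varepsilon)$ on $I_k$, and put $g_k=g(t_k')+\varepsilon$. For an integer $M$ and $k>M$, split $u^T\xi_i(t_k')=Z_k+Z_k'$, where $Z_k'$ is the contribution of the noise before time $t_{k-M}$. Then
\[
\operatorname{Var}Z_k'\le C\sum_{l=M+1}^k\mathrm{e}^{-2\mu l}q_{k-l}\le\Big(C\sum_{l>M}l\,\mathrm{e}^{-2\mu l}\Big)\max_{1\le l\le k}\frac{q_{k-l}}{l}.
\]
Choose $M$ so that the bracket is at most $\varepsilon^2/(32c)$. By \eqref{crude} and the boundedness of $q_k$,
\[
\sum_k\PP(|Z_k'|>\varepsilon/4)\le2\sum_k\sum_{l=1}^k\mathrm{e}^{-cl/q_{k-l}}\le2\sum_{k\ge0}\sum_{l\ge1}\mathrm{e}^{-cl/q_k}<\infty .
\]
Hence, with positive probability, $Z_k\le g_k-\varepsilon/2$ for all large $k$. The $Z_k$ are independent along each residue class modulo $M+1$, so $\sum_k\PP(Z_k>g_k-\varepsilon/2)<\infty$. Adding the two series gives
\[
\sum_k\PP\big(u^T\xi_i(t_k')>g_k-\varepsilon/4\big)<\infty .
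\]
If $s_i(t_k')>0$, integrating the Gaussian density over $[g_k-\varepsilon/4,g_k]$ shows that the $k$th probability is at least
\[
\frac{\varepsilon}{4\sqrt{2\pi}\,s_i(t_k')}\exp\Big(-\frac{g_k^2}{2s_i^2(t_k')}\Big).
\]
Since $s_i(t_k')\to0$, this proves $\mathrm{T}_i[g]$. \epf

The mean square criterion does not involve the shape of $K$. It is close to the consensus conditions of \cite{zong18}, and we record it for comparison.

\begin{theorem}\label{t-ms}
For any stationary leaders, protocol \eqref{sa} achieves containment in mean square if and only if (A1)--(A2) hold and $q_k\to0$.
\end{theorem}
\pf Sufficiency follows from \eqref{var} and \eqref{err}, and necessity from Lemma \ref{l-nec}. \epf

\begin{theorem}\label{t-as}
For any stationary leaders, protocol \eqref{sa} achieves containment almost surely if and only if (A1)--(A2) hold and
\[
\rho_i\le d_i\qquad\text{for every }i\in\sF .
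\]
In that case $\limsup_{t\to\infty}\|x_i(t)-x_i^*\|=\rho_i$ almost surely. In particular, a follower with $\rho_i<d_i$ stays in $K$ after a finite random time.
\end{theorem}
\pf Sufficiency. All $\rho_i$ are finite, so $\bar s_{ik}\to0$ and $q_k\to0$. Lemma \ref{l-test}(i) with $g=\rho_i$ gives $\limsup_t\|\xi_i\|\le\rho_i$, and containment follows from \eqref{dist} and \eqref{err}. If $\limsup_t\|\xi_i\|\le g$ held with positive probability for a constant $0\le g<\rho_i$, Lemma \ref{l-test}(ii) would give $\rho_i\le g$. Hence the upper limit equals $\rho_i$ almost surely.

Necessity. Lemma \ref{l-nec} gives (A1), (A2) and $q_k\to0$. By \eqref{dist} and \eqref{err}, almost surely $\limsup_t\|\xi_j\|\le D$ for all $j$, and $\limsup_tu_i^T\xi_i\le d_i$. Lemma \ref{l-test}(ii) yields $\rho_i\le d_i$. \epf

\begin{corollary}\label{c-log}
Assume (A1)--(A2) and $a(t)\log A(t)\to c\in[0,\infty)$. Let $\Pi$ solve $L\Pi+\Pi L^T=\Omega^2$. Then $\rho_i=\sqrt{2c\Pi_{ii}}$, so containment holds almost surely if and only if $2c\Pi_{ii}\le d_i^2$ for all $i\in\sF$.
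\end{corollary}
\pf The function $\varphi(w)=\|\mathbf{e}_i^T\mathrm{e}^{-wL}\Omega\|^2$ has integral $\Pi_{ii}$ over $[0,\infty)$, and
\[
s_i^2(t)=\int_0^ta(s)\,\varphi(A(t)-A(s))\,dA(s).
\]
The part with $A(s)\le A(t)/2$ is $O(A(t)\mathrm{e}^{-\mu A(t)})$. On the rest, $a(s)=(c+o(1))/\log A(t)$ uniformly. Thus $\bar s_{ik}^2\log k\to c\Pi_{ii}$, which gives the value of $\rho_i$. \epf

\begin{remark}\rm
Assume (A1)--(A2). If $a(t)\to0$, then $q_k\le\sup_{I_k}a\to0$. If $\int_0^\infty a^2<\infty$, then $\sum_k\bar s_{ik}^2<\infty$ by \eqref{var}, and so $\rho_i=0$. Thus the three theorems of \cite[Section 3]{zheng} follow when $\Omega\ne0$. If containment is required for all leader configurations, including coincident leaders, the criterion becomes $\rho_i=0$ for all $i$. This is the case of convergence covered by \cite{acr}, and the gain condition of \cite{zong18,zong19} is the case $c=0$ of Corollary \ref{c-log}. When all $\rho_i\le d_i$ and some $\rho_i>0$, containment holds without convergence.
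\end{remark}

\section{Containment control with multiple dynamic leaders}\label{s-dyn}

First let the formation translate, so that $x_j(t)=f(t)+p_j$ for $j\in\sR$. The path $f$ is deterministic, locally absolutely continuous and unknown to the followers. It satisfies $\|\dot f(t)\|\le v(t)$ almost everywhere, for a given locally integrable $v\ge0$. Keep the notation of Section \ref{s-stat} and put
\[
b_i(t)=\int_0^t(\Phi(t,s)\mathbf{1})_i\,v(s)\,ds .
\]

\begin{theorem}\label{t-move}
Protocol \eqref{sa} achieves containment in mean square for all such paths $f$ if and only if (A1)--(A2) hold, $q_k\to0$, and $\limsup_tb_i(t)\le d_i$ for all $i\in\sF$. It achieves containment almost surely for all such paths if and only if, in addition, $\mathrm{T}_i[d_i-b_i]$ holds for all $i\in\sF$.
\end{theorem}
\pf Under (A1)--(A2), formula \eqref{err} becomes
\[
x_i(t)-f(t)-x_i^*=\xi_i(t)-\int_0^t(\Phi(t,s)\mathbf{1})_i\,\dot f(s)\,ds+o(1).
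\]

Sufficiency. By \eqref{dist}, $\dist(x_i,K(t))\le(\|\xi_i\|+b_i-d_i)_++o(1)$. Use \eqref{var} for the mean square statement, and Lemma \ref{l-test}(i) with $g=d_i-b_i$ for the almost sure one.

Necessity. In both cases Lemma \ref{l-nec} gives (A1), (A2) and $q_k\to0$. Fix $i$ and take $\dot f=-vu_i$. By \eqref{dist},
\[
\dist(x_i,K(t))\ge u_i^T\xi_i+b_i-d_i+o(1).
\]
Since $\xi_i\to0$ in probability, $\limsup_tb_i\le d_i$. This holds for every $i$. In the almost sure case, \eqref{dist} also gives $\limsup_t\|\xi_j\|\le D+d_j$ for all $j$, and Lemma \ref{l-test}(ii) yields $\mathrm{T}_i[d_i-b_i]$. \epf

We now turn to arbitrary protocols. \emph{For the rest of this section, $\sigma_e>0$ on every edge, and $K$ has inradius $r>0$.} Place the origin so that $r\mathbb{B}\subset K$. Fix $\alpha\in[0,1/3]$ and put $\lambda(t)=\ell(t)^\alpha$. For $\nu>0$, let $\mathscr{M}(\nu)$ be the class of leader motions
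\begin{equation}\label{class}
x_j(t)=f(t)+\lambda(t)p_j,\qquad\|\dot f(t)\|\le v(t):=\nu\lambda^3(t)/\ell(t),
\end{equation}
with $f(0)$ arbitrary. For $\alpha=0$, this is a rigid formation with speed at most $\nu/\ell(t)$. For $\alpha=1/3$, the path has speed at most the constant $\nu$, and the formation dilates like $(\log t)^{1/3}$.

On the edge $e=(j,i)$, follower $i$ observes $Y_e(t)=\int_0^tx_j\,ds+\sigma_eW_e(t)$.

\begin{definition}\label{d-prot}
A distributed protocol makes the position of each follower $i$ a continuous, nonanticipating functional of the observations $Y_{(j,i)}$ on its own incoming edges, starting at its initial position. It may depend on the graph, the noise intensities, the $p_j$, $\alpha$ and $\nu$, but not on $f$.
\end{definition}

The closed loop is understood in the usual weak sense. Let $\mathbb{Q}$ be the law under which the $Y_e/\sigma_e$ are independent standard Brownian motions. The law of the observations on $[0,t]$ has $\mathbb{Q}$-density
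\begin{equation}\label{dens}
\exp\sum_{e=(j,i)}\sigma_e^{-2}\Big(\int_0^tx_j^T\,dY_e-\frac12\int_0^t\|x_j\|^2\,ds\Big).
\end{equation}
We require this density to have mean one, which means that the loop does not explode. By Girsanov's theorem, the $W_e$ are then independent standard Brownian motions \cite[Chapters 6 and 7]{ls}.

Let $\nu^*$ be the supremum of the $\nu$ for which some distributed protocol achieves almost sure containment for every motion in $\mathscr{M}(\nu)$, with $\nu^*=0$ if there is no such $\nu$. For $\beta_1,\beta_2>0$, define the minimum cut
\[
\kappa(\beta_1,\beta_2)=\min_{\emptyset\ne S\subset\sF}\Bigg(\sum_{\substack{\text{leader edges}\\ \text{entering }S}}\frac{\beta_1}{\sigma_e^2}+\sum_{\substack{\text{follower edges}\\ \text{entering }S}}\frac{\beta_2}{\sigma_e^2}\Bigg).
\]
It is positive exactly when (A1) holds.

\begin{theorem}\label{t-cut}
Let all $\sigma_e>0$, $r>0$ and $\alpha\in[0,1/3]$. For every $\theta\in(0,1)$,
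\begin{equation}\label{main}
\frac{(1-\theta)r}{6}\,\kappa\Big((1-\theta)^2r^2,\frac{\theta^2D^2}{32}\Big)\le\nu^*\le\frac r6\,\kappa(r^2,5D^2).
\end{equation}
If $\nu$ is smaller than the left side, there is a protocol under which, for every motion in $\mathscr{M}(\nu)$, all followers almost surely stay in $K(t)$ after a finite random time. If $\nu$ is larger than the right side, every protocol fails with probability one for some motion in $\mathscr{M}(\nu)$. In particular, $\theta=2/3$ gives
\[
\frac{r\,\kappa(r^2,D^2)}{1296}\le\nu^*\le\frac{5r\,\kappa(r^2,D^2)}{6}.
\]
\end{theorem}

\pf Both parts divide time into slots $[T_k,T_{k+1}]$. For a parameter $h>0$, set
\[
T_0=0,\qquad\lambda_k=\lambda(T_k),\qquad\tau_k=h\,\ell(T_k)/\lambda_k^2,\qquad T_{k+1}=T_k+\tau_k .
\]
Then $hk\le T_k\le hk\,\ell(T_k)$, so $\ell(T_k)\sim\log k$. Over any fixed number of consecutive slots, $\ell$, $\lambda$ and $v$ therefore change by factors $1+o(1)$. Also $v(T_k)\tau_k=\nu h\lambda_k$.

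\medskip\noindent
Sufficiency. Put $R=(1-\theta)r$. Let $c_e=R^2/\sigma_e^2$ on leader edges and $c_e=\theta^2D^2/(32\sigma_e^2)$ on follower edges, and let $\kappa_\theta$ be the minimum cut for these capacities. Assume $0<\nu<R\kappa_\theta/6$. Take path families $\mathscr{P}_i$ of total weight $\kappa_\theta$ from Lemma \ref{l-flow}. Fix also a spanning forest rooted at the leaders, and let $e(i)$ be the edge from the parent of $i$ to $i$.

\emph{Step 1: parameters.} Write $\eta=\nu h$ and $M=\lceil R/\eta\rceil$. As $h\to0$, the Riemann sum
\[
\Gamma=\frac{\kappa_\theta h}{2R^2}\sum_{l=n}^{M}\big(R-(l+4)\eta\big)_+^2
\]
tends to $R\kappa_\theta/(6\nu)>1$. Fix $h$ with $\Gamma>1$. In particular, $R>3\eta$ and $M\ge n$.

Let $\chi(s)$ be a large multiple of $\sin2\pi s$, clipped to $[-1,1]$. Choose the multiple so that $\gamma=\int_0^1\chi^2<1$ satisfies $\gamma^{-3}<\Gamma$. Define
\[
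\psi_\iota(s)=\chi(2^\iota|2s-1|),\qquad s\in[0,1],\quad\iota=1,2,\dots
\]
These Lipschitz functions are bounded by one and vanish at $0$ and $1$. They have mean zero and are even about $1/2$, so they are orthogonal to affine functions. Since $\chi$ has only odd harmonics, they are mutually orthogonal, and each has squared norm $\gamma$.

Let $\Lambda=(\eta/\sqrt N)\mathbb{Z}^N$, so that rounding to $\Lambda$ causes an error of at most $\eta/2$. Put
\[
B=D+(M+2)\eta+6\max_e\sigma_e/\sqrt h .
\]
Let $\Lambda'$ be an integer multiple of $\Lambda$ with spacing at least $3B$. We call the elements of the finite group $\Lambda/\Lambda'$ \emph{residues}. Finally, let $z_0\pm\frac D2u_0$, with $\|u_0\|=1$, be the endpoints of a diameter of $K$.

\emph{Step 2: the protocol.} Let $\bar y_e(k)=(Y_e(T_{k+1})-Y_e(T_k))/\tau_k$, and let $\bar w_e(k)=\sigma_e(W_e(T_{k+1})-W_e(T_k))/\tau_k$ be its noise part. Each follower $i$ performs the four tasks below. Ties are broken by a fixed rule.

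\emph{Sampling.} At the end of slot $k$, for each leader edge $e=(j,i)$, it rounds $\bar y_e(k)/\lambda_k-p_j$ to $\Lambda$ and keeps the residue.

\emph{Moving and signalling.} Its message in slot $k$ lists one residue for each path of $\bigcup_{i'}\mathscr{P}_{i'}$ having $i$ as an interior vertex. This is the residue that it sampled or decoded for that path in slot $k-1$, or a default value if $k=0$. There are at most $n_0$ possible messages, with $n_0$ independent of $k$. To send message number $\iota$, the follower moves along
\begin{equation}\label{motion}
x_i(T_k+s\tau_k)=(1-s)\zeta_i(k-1)+s\,\zeta_i(k)+\tfrac12\theta D\lambda_k\psi_\iota(s)u_0,\qquad0\le s\le1 .
\end{equation}
The points $\zeta_i(k)$ are defined below and are known at time $T_k$.

\emph{Decoding.} On each incoming follower edge $e$, it selects the message $\iota$ that maximizes
\begin{equation}\label{corr}
\int_{T_k}^{T_{k+1}}\psi_\iota\big((t-T_k)/\tau_k\big)\,u_0^T\,dY_e(t).
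\end{equation}

\emph{Estimating.} A residue advances one edge per slot, and a path has fewer than $n$ edges. So at time $T_k$, $k\ge M$, follower $i$ holds a possibly corrupted residue from slot $k-l$ for each $P\in\mathscr{P}_i$ and each $n\le l\le M$. It takes the point of this residue class nearest to $\bar y_{e(i)}(k-1)/\lambda_{k-l}$, multiplies it by $\lambda_{k-l}$, and calls the result $z_{P,l}$. It then forms
\[
\Psi_k(y)=\frac{h}{2R^2}\sum_{P\in\mathscr{P}_i}\sum_{l=n}^M\phi_P\min\Big\{\Big(\frac{\|z_{P,l}-y\|}{\lambda_k}-(l+1)\eta\Big)_+,\,2R\Big\}^2 .
\]
Every nonempty compact subset of the closed set $\{\Psi_k\le\gamma^{-3}\}$ has circumradius less than $(R-3\eta)\lambda_k$. Otherwise Lemma \ref{l-geo} would give a probability measure on it with $\int\Psi_k\,d\pi\ge\Gamma>\gamma^{-3}$. Hence the set is compact and, if nonempty, satisfies the same bound. In that case let $\hat f_i(k)$ be the center of its smallest enclosing ball, and put
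\[
\zeta_i(k)=\hat f_i(k)+\theta\lambda_kz_0 .
\]
If the set is empty, or if $k<M$, put $\zeta_i(k)=x_i(0)$.

The paths \eqref{motion} are continuous and locally Lipschitz, so single integrators can follow them. On each slot they are determined by earlier observations, so \eqref{dens} has mean one.

\emph{Step 3: the total effect of the noise.} The affine part of \eqref{motion} does not contribute to \eqref{corr}. Hence \eqref{corr} equals $\frac12\theta D\lambda_k\gamma\tau_k$ for the transmitted message and zero for the others, plus independent centered Gaussian terms of variance $\sigma_e^2\gamma\tau_k$. Call a follower edge \emph{faulty} in slot $k$ if two of these Gaussian terms differ by at least $\frac12\theta D\lambda_k\gamma\tau_k$. If the edge is not faulty, decoding is correct wherever the sender is. A fault depends only on the increments of $W_e$ in the slot, and its probability is at most
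\[
n_0^2\exp\Big(-\frac{\gamma\theta^2D^2\lambda_k^2\tau_k}{16\sigma_e^2}\Big)=n_0^2\exp\big(-2\gamma c_eh\,\ell(T_k)\big).
\]
Define
\[
X_e(k)=\begin{cases}\tau_k\|\bar w_e(k)\|^2/(2\sigma_e^2),&e\text{ a leader edge},\\ 2c_eh\,\ell(T_k),&e\text{ a follower edge, faulty in slot }k,\\ 0,&\text{otherwise}.\end{cases}
\]
These variables are independent, and $E\mathrm{e}^{\gamma X_e(k)}\le\max\{(1-\gamma)^{-N/2},1+n_0^2\}$. By Markov's inequality, the bound
\begin{equation}\label{budget}
\sum_e\sum_{l=1}^MX_e(k-l)\le\gamma^{-2}\ell(T_k)
\end{equation}
fails with probability at most $C(T_k+\mathrm{e})^{-1/\gamma}$, which is summable. Likewise, the bound
\begin{equation}\label{rough}
\|\bar w_e(k)\|\le3\sigma_e\lambda_k/\sqrt h\quad\text{for all }e
\end{equation}
fails with probability at most $C\mathrm{e}^{-9\ell(T_k)/4}$. Almost surely, then, \eqref{budget} and \eqref{rough} hold for all large $k$. We work on this event.

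\emph{Step 4: containment.} We use induction along the forest. Suppose that the parent of $i$ lies in $K(t)$ for all large $t$, as every leader does. Then
\[
\|\bar y_{e(i)}(k-1)-f(T_k)\|\le\|\bar w_{e(i)}(k-1)\|+(D+\eta+o(1))\lambda_k .
\]
Let $e$ be the first edge of $P\in\mathscr{P}_i$, and let $z$ be $\lambda_{k-l}$ times the lattice point sampled on $e$ in slot $k-l$. The motion of $f$, the rounding and the change of $\lambda$ together give, for large $k$,
\begin{equation}\label{vote}
\|z-f(T_k)\|\le\|\bar w_e(k-l)\|+(l+1)\eta\lambda_k .
\end{equation}
With \eqref{rough}, these bounds show that $\|z-\bar y_{e(i)}(k-1)\|\le(B+o(1))\lambda_{k-l}$. The spacing of $\Lambda'$ is at least $3B$. So for large $k$ we have $z_{P,l}=z$ whenever the residue met no fault on its way.

We now bound the terms of $\Psi_k(f(T_k))$. If the residue $(P,l)$ met no fault, then by \eqref{vote} its term is at most
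\[
\frac{h\phi_P\|\bar w_e(k-l)\|^2}{2R^2\lambda_k^2}=(1+o(1))\frac{\phi_P}{c_e}\,\frac{X_e(k-l)}{\ell(T_k)} .
\]
We charge it to the pair $(e,k-l)$. If it met a fault on an edge $e'$ in a slot $k'$, its term is at most
\[
2h\phi_P=(1+o(1))\frac{\phi_P}{c_{e'}}\,\frac{X_{e'}(k')}{\ell(T_k)},
\]
and we charge it to one such pair $(e',k')$. All charged slots lie between $k-M$ and $k-1$. Each pair is charged at most once by each path through its edge. The capacity constraints and \eqref{budget} give
\[
\Psi_k(f(T_k))\le(1+o(1))\gamma^{-2}\le\gamma^{-3}
\]
for large $k$. Consequently $\|\hat f_i(k)-f(T_k)\|\le(R-3\eta)\lambda_k$.

During slot $k$, the point $f(t)$ is within $(2\eta+o(1))\lambda_k$ of both $f(T_{k-1})$ and $f(T_k)$. By \eqref{motion}, for large $k$,
\[
\frac{x_i(t)-f(t)}{\lambda(t)}\in\theta\Big(z_0+\frac D2\psi_\iota(s)u_0\Big)+(R-\eta+o(1))\mathbb{B}\subset\theta K+(1-\theta)r\mathbb{B}\subset K .
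\]
Thus $x_i(t)\in K(t)$ for all large $t$, and the induction is complete.

\medskip\noindent
Necessity. Let $\nu>r\kappa(r^2,5D^2)/6$. Fix a protocol, the initial positions, a set $S$ attaining this minimum cut, and a follower $i\in S$. Let $\varepsilon>0$ be small, and put $r'=r+2\varepsilon$ and $K'=K+\varepsilon\mathbb{B}$.

\emph{Step 1: the competing motions.} The sets $K'+r'u$, $\|u\|=1$, have no common point. Indeed, a common point $y$ would give $y+r'\mathbb{B}\subset K+\varepsilon\mathbb{B}$ by convexity. Comparing support functions would then give $y+(r+\varepsilon)\mathbb{B}\subset K$, contrary to the definition of $r$. By compactness, there is a finite set $U$ of unit vectors with
\begin{equation}\label{empty}
\bigcap_{u\in U}(K'+r'u)=\emptyset .
\end{equation}
Use the slots with $h=(r+3\varepsilon)/\nu$. For $w\in U\cup\{0\}$, let $f^w$ continue the path through slot $k$ with constant velocity $r'\lambda_{k+1}w/\tau_k$. This respects \eqref{class} for all $k\ge k_0$, if $k_0$ is large enough.

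Put $H^w(t)=f^w(t)+\lambda(t)K'$. Let $\mathcal{B}^w$ be the event that some follower is outside $H^w(t)$ at some time $t$ of the slot. It contains the event $\mathcal{A}^w=\{x_i(T_{k+1})\notin H^w(T_{k+1})\}$. By \eqref{empty}, the events $\mathcal{A}^u$, $u\in U$, cover the sample space.

\emph{Step 2: truncating the signals.} Condition on the past up to time $T_k$, and let $\PP^w$ be the law of the observations in slot $k$ under $f^w$. Define $\tilde\PP^w$ by changing the followers' signals in the density \eqref{dens} for this slot. For a follower $j\notin S$, replace $x_j(t)$ by its projection on $H^w(t)$. For $j\in S$, replace it by its projection on one fixed ball that contains all the sets $H^{w'}(t)$, $w'\in U\cup\{0\}$, of the slot. The new drifts are bounded, so $\tilde\PP^w$ is a probability measure. The two densities agree outside $\mathcal{B}^w$, and therefore
\begin{equation}\label{trunc}
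\PP^w(\mathcal{B}^w)=\tilde\PP^w(\mathcal{B}^w)\ge\tilde\PP^w(\mathcal{A}^w).
\end{equation}

\emph{Step 3: only the cut matters.} Fix $u\in U$. Build a system with one copy of $S$ and two copies of $\sF\setminus S$, labelled $0$ and $u$, with the given past and with independent noises in the slot. Copy $w$ observes its own members, the members of $S$, and leaders moving along $f^w$. The signals of copy $w$ are projected on $H^w(t)$, and those of $S$ on the fixed ball. For $w\in\{0,u\}$, let $\hat\PP^w$ be the law of this system when the edges entering $S$ are fed by copy $w$ and by leaders moving along $f^w$.

Under $\hat\PP^w$, the set $S$ and copy $w$ form a closed subsystem with bounded drifts. By uniqueness in law, it has the law $\tilde\PP^w$. The drifts under $\hat\PP^0$ and $\hat\PP^u$ differ only on the edges entering $S$. At time $T_k+s\tau_k$, the difference has norm at most $\lambda_{k+1}sr'$ on a leader edge and at most $\lambda_{k+1}(D+2\varepsilon+sr')$ on a follower edge. Thus $d\hat\PP^0/d\hat\PP^u$ is the stochastic exponential of a $\hat\PP^u$-martingale whose quadratic variation is at most
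\[
J_k=\lambda_{k+1}^2\tau_k\int_0^1\Bigg(\sum_{\substack{\text{leader edges}\\ \text{entering }S}}\frac{(sr')^2}{\sigma_e^2}+\sum_{\substack{\text{follower edges}\\ \text{entering }S}}\frac{(D+2\varepsilon+sr')^2}{\sigma_e^2}\Bigg)ds .
\]
For $\beta>1$, its moment of order $\beta$ is at most $\mathrm{e}^{\beta(\beta-1)J_k/2}$. The event $\mathcal{A}^u$ depends only on the observations of $i\in S$. With $\beta'=\beta/(\beta-1)$, H\"older's inequality gives
\begin{equation}\label{holder}
\tilde\PP^u(\mathcal{A}^u)\ge\tilde\PP^0(\mathcal{A}^u)^{\beta'}\mathrm{e}^{-\beta J_k/2}.
\end{equation}
Since $r\le D/2$, we have $\int_0^1(D+sr)^2ds\le5D^2/3$. Hence
\[
\limsup_{k\to\infty}\frac{J_k}{2\log k}\le\frac{r\,\kappa(r^2,5D^2)}{6\nu}+O(\varepsilon).
\]
Choose $\varepsilon$ small and $\beta$ close to one, and enlarge $k_0$, so that $\beta J_k/2\le\log k$ for $k\ge k_0$. Some $u\in U$ has $\tilde\PP^0(\mathcal{A}^u)\ge1/|U|$. By \eqref{trunc} and \eqref{holder}, for almost every past,
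\begin{equation}\label{fail}
\frac1{|U|}\sum_{u\in U}\PP^u(\mathcal{B}^u)\ge\frac{|U|^{-1-\beta'}}{k}.
\end{equation}

\emph{Step 4: infinitely many failures.} Keep $f=0$ until $T_{k_0}$, and then choose the direction in each slot independently and uniformly from $U$. By \eqref{fail}, given the past, some follower is farther than $\varepsilon$ from $K(t)$ at some time of slot $k$ with probability at least $|U|^{-1-\beta'}/k$. L\'evy's form of the Borel--Cantelli lemma says that adapted events whose conditional probabilities have a divergent sum occur infinitely often, almost surely. So containment fails with probability one. By Fubini's theorem, it fails with probability one for some deterministic sequence of directions, and that sequence defines a motion in $\mathscr{M}(\nu)$. \epf

The two sides of \eqref{main} approach each other when the follower edges cease to be a bottleneck. Let $\kappa_0$ be the least value of $\sum_{e\text{ entering }S}\sigma_e^{-2}$ over the nonempty sets $S\subset\sF$ that no follower edge enters; $S=\sF$ is one such set. Let $\sigma_{\sF}$ be the largest noise intensity on a follower edge, or zero if there is no such edge.

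\begin{corollary}\label{c-exact}
In the setting of Theorem \ref{t-cut}, if $\theta_0:=\sqrt{32\kappa_0}\,\sigma_{\sF}\,r/D<1$, then
\[
(1-\theta_0)^3\,\frac{\kappa_0r^3}{6}\le\nu^*\le\frac{\kappa_0r^3}{6}.
\]
Thus, on a fixed network satisfying (A1), $\nu^*\sim\kappa_0r^3/6$ as $r/D\to0$ or as $\sigma_{\sF}\to0$.
\end{corollary}
\pf We have $\kappa(\beta_1,\beta_2)\le\beta_1\kappa_0$, with equality if $\beta_2\ge\sigma_{\sF}^2\beta_1\kappa_0$. Apply \eqref{main} and let $\theta$ decrease to $\theta_0$. \epf

\section{Examples}\label{s-ex}

Both examples are computed analytically. We take $N=1$, $\alpha=0$ and two leaders at $f(t)\pm r$. All weights and noise intensities equal one.

\emph{One follower.} Let a single follower observe both leaders. Then $L=2$, $\Omega^2=2$, $\Pi=1/2$ and $d_1=r$. Take $a(t)=c/\ell(t)$ with $c>0$. This gain is not square integrable, and $a\log A\to c$. For stationary leaders, Corollary \ref{c-log} gives almost sure containment exactly when $c\le r^2$, although the follower does not converge.

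For the speed bound $\nu/\ell(t)$ we have $b_1\to\nu/(2c)$. Theorem \ref{t-move} gives almost sure containment on $\mathscr{M}(\nu)$ exactly when
\[
\frac{\nu}{2c}+\sqrt c\le r .
\]
The best $c$ allows $\nu\le8r^3/27$. Over all protocols, Corollary \ref{c-exact} gives $\nu^*=r^3/3$.

\emph{A directed chain.} Let there be $2H+1$ followers, with $H\ge1$. The first observes both leaders, and each of the others observes its predecessor. Then $\kappa(\beta_1,\beta_2)=\min\{2\beta_1,\beta_2\}$, and \eqref{main} with $\theta=2/3$ gives
\[
r^3/324\le\nu^*\le r^3/3\qquad\text{for every }H.
\]
In contrast, if protocol \eqref{sa} with any gain achieves almost sure containment on $\mathscr{M}(\nu)$, then
\begin{equation}\label{chain}
\nu\le2\mathrm{e}^2r^3/H .
\end{equation}

To prove this, let $i$ be the last follower, so that $d_i=r$. The Markov chain started at $i$ makes $2H$ jumps of rate one before it can be killed. Markov's inequality for a Poisson variable gives $(\mathrm{e}^{-wL}\mathbf{1})_i\ge1/2$ for $w\le H$. Hence $b_i(t_{k+H})\ge\frac12\int_{t_k}^{t_{k+H}}v$, and Theorem \ref{t-move} forces $\int_{t_k}^{t_{k+H}}v\le3r$ for large $k$.

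It follows that $t_k/\ell(t_k)=O(k)$, and then that $t_{k+H}-t_k\le4r\nu^{-1}\log k$ for large $k$. By the Cauchy--Schwarz inequality, $q_l\ge1/(t_{l+1}-t_l)$. So any $H$ consecutive large indices include an $l$ with $q_l\ge\nu H/(4r\log l)$. By \eqref{var}, the corresponding term of $\mathrm{T}_i[r-b_i]$ is at least
\[
l^{-2\mathrm{e}^2r(r+\varepsilon)^2/(\nu H)} .
\]
If \eqref{chain} fails, the series diverges for small $\varepsilon$, contrary to Theorem \ref{t-move}.

\section{Conclusions}\label{s-con}

For the stochastic approximation protocol on a fixed digraph, we have characterized containment for every nonnegative, locally square integrable gain and for every stationary or translating leader formation. Almost sure containment depends on the depth of each equilibrium in the hull, and it can hold without convergence. For a known formation with nonempty interior and positive noise intensities, a minimum cut determines the critical speed over all distributed protocols up to absolute constants. The bounds are asymptotically exact for elongated formations or weak noise on the follower edges. We have not determined the exact constant when follower edges form the bottleneck, and we have not treated switching networks or formations of unknown shape.

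\end{document}
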